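# On Minimum-Size Contrastive Explanations for Random Forests with Few Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing subset-minimal contrastive explanations for random forests and recognizing minimum-size ones are both known to be coNP-complete. We separate the two problems, unless W[1] = W[2], by taking the number of trees as a parameter. For domain theories in 2-CNF, the first problem is coW[1]-complete, whereas the complement of the second is equivalent to MAX COVERAGE. The second is coW[2]-hard even with monotone trees and no domain theory. For a fixed number $2k-1$ of trees, we then improve on the exponent $k$ of leaf enumeration. We give an exact algorithm for trees of logarithmic depth, theories induced by attributes, and large enough $k$. For arbitrary depth, 2-CNF theories and $k\ge3$, we give deterministic approximation algorithms and a randomized approximation scheme.

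## 1 Introduction

A person who receives an unfavourable decision from a classifier may ask what should be changed to reverse it. A contrastive explanation is a set of characteristics whose modification has this effect. Audemard, Lagniez, Marquis and Szczepanski [3] defined such explanations over the Boolean conditions of a tree-based classifier, with a domain theory ruling out impossible instances. They proved that, for random forests, checking subset-minimality and checking minimum size are both coNP-complete [3, Propositions 5 and 6].

Later work took the number of trees as a parameter. Ordyniak et al. [20] showed that finding a minimum-size explanation is W[1]-hard, and polynomial for each fixed number of trees. Bassan et al. [5] located the decision problem between W[1] and W[P]. These results do not tell whether minimum size is harder than subset-minimality. Nor do they tell whether one can avoid enumerating the combinations of leaves. The next example shows why the trees cannot be treated separately.

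**Example 1.** A rental agency uses the conditions $u_1$ (income at least 20k), $u_2$ (income at least 30k), $u_3$ (a guarantor) and $u_4$ (a deposit). The domain theory is $u_2\Rightarrow u_1$. Three trees vote:
$$T_1\equiv u_3\vee u_2,\qquad T_2\equiv u_2\vee(u_1\wedge u_4),\qquad T_3\equiv u_2\wedge u_4.$$
Bob meets none of the conditions and is rejected. Both $\{u_1,u_3,u_4\}$ and $\{u_1,u_2\}$ are subset-minimal explanations, but only the second has minimum size. Finding a guarantor is the cheapest way to win the vote of $T_1$, yet it belongs to no minimum-size explanation. Raising the income is better because two trees share its cost.

We determine what such sharing adds to the complexity of explanations. Section 2 gives the definitions. Throughout, theories are in 2-CNF, forests have $2k-1$ trees, and the input has size $N$ and $n$ variables. Section 3 expresses explanations in terms of leaves.

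Section 4 contains the main result, Proposition 3. Deciding that an explanation is not of minimum size is equivalent to MAX COVERAGE with $k$ sets, under reductions preserving both $k$ and the exponent of the running time. This raises the known lower bound from W[1] to W[2] and lowers the known upper bound from W[P] to W[SAT]. Hardness holds for monotone trees, even when the given explanation is subset-minimal and has at most one characteristic too many. In contrast, refuting subset-minimality is in W[1].

Section 5 presents three algorithms for fixed $k$. Here $\omega$ is the exponent of matrix multiplication.

- For trees of depth at most $D\log N$, theories induced by attributes, and $k\ge30D$, a minimum-size explanation can be found in time $O(nN^{k-0.3\lfloor k/(30D)\rfloor})$.
- For any depth and $k$ divisible by 3, any ratio above $1+\frac{2k}{9(k-1)}$ can be achieved in time $N^{\omega k/3+o(1)}$.
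- For any depth, $k\ge3$ and fixed $\varepsilon\in(0,1]$, the ratio $1+\varepsilon$ can be achieved in randomized time $N^{k-\Omega(\varepsilon^2)}$.

Section 6 discusses related work and Section 7 concludes. All proofs follow the references.

## 2 Preliminaries

**Forests and theories** A decision tree over $X_n=\{u_1,\dots,u_n\}$ tests a Boolean variable at each internal node and has leaves labelled 0 or 1. It is *monotone* if changing a variable from 0 to 1 never decreases its output. A random forest $F$ outputs 1 when a strict majority of its trees do. Adding a constant-0 tree to an even number of trees preserves the function, so we assume that $F$ has $2k-1$ trees. Its number of nodes is $|F|$.

A domain theory $\Sigma$ is here a 2-CNF formula over $X_n$. The main example is the theory $\Sigma(F)$ *induced by the attributes* [3]. For the conditions occurring in $F$, it contains:

- $(A\ge v')\Rightarrow(A\ge v)$, when $A$ is numerical and $v<v'$;
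- $\neg(A=v)\vee\neg(A=v')$, when $A$ is categorical and $v\ne v'$.

If all attributes are Boolean, this is the valid theory, written $\Sigma=1$. We put $N=n+|F|+|\Sigma|$, and $\log$ is in base 2.

**Explanations** We identify each characteristic of an instance $x$ with its variable. For $c\subseteq X_n$, the instance $x_c$ results from flipping the variables of $c$ in $x$.

**Definition 1** ([3]). Let $x\models\Sigma$. A *contrastive explanation* for $x$ given $(F,\Sigma)$ is a set $c\subseteq X_n$ with $x_c\models\Sigma$ and $F(x_c)\ne F(x)$. It is *subset-minimal* if it strictly contains no such set, and of *minimum size* if no such set has fewer elements.

We say "explanation" for short. The least size of an explanation is denoted by $\mathrm{opt}$, with $\mathrm{opt}=\infty$ if there is none. Given $(F,\Sigma,x,c)$, the problems SUBSET-MINIMAL and MINIMUM-SIZE ask whether $c$ is an explanation of the corresponding kind.

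**Complexity** The parameter is $k$. We use fpt-reductions and the classes $\mathrm{W[1]}\subseteq\mathrm{W[2]}\subseteq\mathrm{W[SAT]}\subseteq\mathrm{W[P]}$ [9]. CLIQUE is W[1]-complete. W[SAT] consists of the problems reducible to deciding whether a propositional formula has a model with exactly $k$ true variables.

Given $L$ subsets of a set $E$ of size $d$, and integers $k$ (in unary) and $t$, MAX COVERAGE asks whether at most $k$ of the subsets cover at least $t$ elements. The case $t=d$ is SET COVER, which is W[2]-complete.

For fixed $k$, the *exponent* of MINIMUM-SIZE is the infimum of the $a\ge1$ for which it can be solved in time $N^an^{O(1)}$. The exponent of MAX COVERAGE is defined likewise, with time $L^ad^{O(1)}$.

Our proofs only need $\omega<2.4$ [2]. A recent preprint gives $\omega\le9/4$ [18].

## 3 From Explanations to Selections of Leaves

Rewrite $\Sigma$ so that each variable $u$ means "$u$ is flipped". Since $x\models\Sigma$, every clause now has a negative literal. It therefore has the form $u\Rightarrow v$ or $\neg u\vee\neg v$, where $u=v$ is allowed.

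**Definition 2.** Let $\ell$ be a leaf.

- $P_\ell$ is the closure, under the implications of $\Sigma$, of the set of variables that the path to $\ell$ requires to be flipped.
- $Q_\ell$ consists of the variables that this path requires to be unchanged, and of all $v$ such that $\Sigma$ contains $\neg u\vee\neg v$ for some $u\in P_\ell$.

A set $\tau$ of leaves is *compatible* if $P_\ell\cap Q_{\ell'}=\emptyset$ for all $\ell,\ell'\in\tau$. We write $P(\tau)=\bigcup_{\ell\in\tau}P_\ell$. A *candidate* is a leaf labelled $1-F(x)$ that is compatible with itself. A *selection* is a compatible set of $k$ candidates from distinct trees.

**Proposition 1.** *If $\tau$ is compatible, then $x_{P(\tau)}$ satisfies $\Sigma$ and reaches every leaf of $\tau$. In particular, $P(\tau)$ is an explanation for every selection $\tau$. Conversely, every explanation contains $P(\tau)$ for some selection $\tau$.*

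In Bob's case, a path of $T_1$ testing $\neg u_3\wedge u_2$ and a path of $T_2$ testing $u_2$ are compatible. Both have $P_\ell=\{u_1,u_2\}$, which is the minimum-size explanation.

Proposition 1 adapts the clique formulation of Chen et al. [8] to 2-CNF theories. It yields a minimum-size explanation in time $O(nN^k)$ for fixed $k\ge2$. Compatibility can be checked on pairs of leaves, but the cost $|P(\tau)|$ depends on all $k$ leaves together.

## 4 On the Two Notions of Minimality

**Subset-minimal explanations** To refute subset-minimality, it suffices to name a variable that a selection avoids. This is again a condition on pairs.

**Proposition 2.** *For 2-CNF theories, SUBSET-MINIMAL is coW[1]-complete. Hardness holds with $\Sigma=1$.*

This parallels the result of [5] on checking sufficient reasons, and serves as our point of comparison.

**Minimum-size explanations** We now state the main result.

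**Proposition 3.** *For 2-CNF theories, the following hold.*

1. *The complement of MINIMUM-SIZE, the problem of deciding whether $\mathrm{opt}\le s$, and MAX COVERAGE reduce to one another in polynomial time, with $2k-1$ trees corresponding to $k$ sets. All three are W[2]-hard and belong to W[SAT].*
2. *MINIMUM-SIZE remains coW[2]-hard and coNP-hard when $\Sigma=1$, every tree is monotone, and $c$ is a subset-minimal explanation with $|c|\le\mathrm{opt}+1$.*
3. *For every fixed $k$, MINIMUM-SIZE and MAX COVERAGE have the same exponent. Restricting to $\Sigma=1$ and monotone trees does not change it.*

By Propositions 2 and 3, MINIMUM-SIZE has no fpt-reduction to SUBSET-MINIMAL unless W[1] = W[2]. For monotone trees without a theory the contrast is greater, since subset-minimality can then be tested in polynomial time by deleting one variable at a time (see [15]).

Item 3 also gives a converse to the MAXSAT encoding of [3]. Following [22], split the $\nu$ variables of a CNF formula into $k$ groups, and represent each assignment to a group by the clauses it satisfies. An exponent below $k$ for MINIMUM-SIZE would then solve MAXSAT, with clauses of unbounded width, in time $2^{(1-\delta)\nu}$ times a polynomial, for some $\delta>0$. We do not assume that this is impossible. In particular, none of our results uses the exponential time hypothesis, whose refutation was recently announced [19].

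**Nearly minimum explanations** The additional difficulty disappears when a small relative error is allowed.

**Proposition 4.** *For 2-CNF theories and rational $\varepsilon\in(0,1]$, distinguishing $\mathrm{opt}\le s$ from $\mathrm{opt}>(1+\varepsilon)s$ has a bounded-error randomized fpt-reduction to CLIQUE, with clique size $O(k/\varepsilon^2)$. This problem is W[1]-hard for every fixed $\varepsilon\in(0,1]$.*

## 5 Computing Explanations Faster than by Enumeration

In this section, $k$, $D$, $\eta$ and $\varepsilon$ are constants. We assume that an explanation exists, as is the case when one is to be checked for minimality.

The algorithms enumerate $k-3g$ leaves and search for the others as a triangle, each vertex of which is a group of $g$ leaves. The size of a union of three sets is not a sum of edge weights. We therefore use an upper bound that is such a sum, and show that a suitable grouping of an optimal selection makes this bound accurate.

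**Exact computation** For shallow trees, the error can be removed by guessing one bit for each of a small number of attributes.

**Proposition 5.** *Let $D\ge1$ and $k\ge30D$. Suppose that $\Sigma=\Sigma(F)$, which includes the case $\Sigma=1$, and that every tree has depth at most $D\log N$. Then a minimum-size explanation can be computed, and MINIMUM-SIZE decided, in deterministic time*
$$O\big(n\,N^{k-0.3\lfloor k/(30D)\rfloor}\big).$$

The explanation itself need not be short, since a single test on a numerical attribute can force many thresholds to be crossed.

**Approximation** Without a bound on the depth, Proposition 3 shows that an exact algorithm with exponent below $k$ would give one for MAX COVERAGE. Approximation avoids this obstacle.

**Proposition 6.** *Let $g$ be an integer with $1\le g\le k/3$, and let $\eta>0$. For 2-CNF theories, an explanation of size at most*
$$\Big(1+\frac{2g^2}{k(k-1)}+\eta\Big)\,\mathrm{opt}$$
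*can be computed in deterministic time $N^{k-(3-\omega)g+o(1)}$.*

The saving is linear in $g$, while the error is quadratic. For $\varepsilon\le2/9$, the choice $g=\lfloor(k-1)\sqrt{\varepsilon/2}\rfloor$, when positive, gives the ratio $1+\varepsilon$ with exponent $(1-\Omega(\sqrt\varepsilon))k$. At the other end, $g=k/3$ gives exponent $\omega k/3$, with a ratio that can approach $11/9$ as $k$ grows. For 101 trees and $\omega\le9/4$, the ratio 1.23 is obtained with exponent at most 38.25 instead of 51.

For fixed $k$, Proposition 6 does not reach ratios arbitrarily close to 1. Randomization removes this restriction.

**Proposition 7.** *Let $k\ge3$ and let $\varepsilon\in(0,1]$ be rational. For 2-CNF theories, there is a randomized algorithm running in time $O(N^{k-\varepsilon^2/16000})$ that returns, with probability at least $2/3$, an explanation of size at most $(1+\varepsilon)\,\mathrm{opt}$.*

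These algorithms rely on fast matrix multiplication. Their interest is theoretical, and we have not implemented them.

## 6 Other Related Work

The effect of domain theories on explanations for a single decision tree is studied in [4]. The clique formulation of [8] concerns $\ell_\infty$ robustness, where the distance bound can be imposed on each leaf separately. Shared costs do not arise there.

Bringmann et al. [6, 7] study equivalences and approximation for optimization over $k$ vectors, including maximum and minimum inner product. The passage between large and small unions in Proposition 3 is in that spirit. Our reductions must also handle monotone trees, the vote and the theory.

Grouping choices into a triangle goes back to Nešetřil and Poljak [17], and to Williams [22] for optimization. Closest to Propositions 5 and 6 are the arity-reducing hypercuts of Fischer, Künnemann and Redžić [10], which partition an optimal solution of MAX COVERAGE so that pairwise information suffices. We allow an error, bound its average over random partitions, and either accept it or remove it with universal sets [16]. Estimating a union from low-order intersections is the subject of [14]. Enumerating most variables to leave few interactions among the rest is used for MAXSAT in [1].

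The random tests in Propositions 4 and 7 follow the sampling idea of [13]. Reducing the universe to pass from approximate coverage to binary constraints appears in [12]. Searching for triangles block by block comes from [21].

## 7 Conclusion

For random forests with 2-CNF theories, parameterized by the number of trees, refuting subset-minimality is equivalent to CLIQUE, and refuting minimum size is equivalent to MAX COVERAGE. Leaf enumeration can nevertheless be improved on: approximately for every $k\ge3$, and exactly for logarithmic depth, theories induced by attributes and large enough $k$. We have not determined whether MAX COVERAGE belongs to W[2], nor whether our trade-offs between time and accuracy are optimal.

## Proofs

### Proposition 1

Let $\tau$ be compatible. The set $P(\tau)$ is closed under the implications. If it contained both variables of a clause $\neg u\vee\neg v$, then $v$ would also lie in some $Q_\ell$, contradicting compatibility. Hence $x_{P(\tau)}\models\Sigma$. Every required flip is made and no forbidden one is, so all leaves of $\tau$ are reached. For a selection, this gives $k$ votes for the opposite class.

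Conversely, let $c$ be an explanation. Then $x_c$ reaches $k$ leaves labelled $1-F(x)$ in distinct trees. Since $x_c\models\Sigma$, each of them satisfies $P_\ell\subseteq c$ and $Q_\ell\cap c=\emptyset$. They form the required selection. ∎

### Proposition 2

**Membership.** First check that $c$ is an explanation. By Proposition 1, it is not subset-minimal exactly when some $u\in c$ and some selection $\tau$ satisfy $P(\tau)\subseteq c\setminus\{u\}$.

For each of the at most $4^k$ sets of $k$ trees, build a $(k+1)$-partite graph. One part is $c$. Each other part consists of the candidates of one tree that satisfy $P_\ell\subseteq c$. Join compatible leaves from different parts, and join $u$ to $\ell$ when $u\notin P_\ell$. The disjoint union of these graphs has a $(k+1)$-clique exactly when $c$ is not subset-minimal.

**Hardness.** Let $G$ be a loopless graph with $v\ge2$ vertices. Use a variable $y$ and variables $z_{i,a}$, for $i\in[k]$ and vertices $a$. For $i\in[k]$, the tree $T_i$ first tests $y$.

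- If $y=1$, it accepts exactly when all variables are 1.
- If $y=0$, it checks that exactly one variable $z_{i,a}$ is 1. It then accepts exactly when $z_{j,b}=0$ for all $j\ne i$ and all $b$ not adjacent to $a$, including $b=a$.

Each tree has size $O(kv^2)$. Add $k-1$ constant-0 trees, and take $x=0$ and $\Sigma=1$. Then $F(x)=0$, and the set $c$ of all $kv+1$ variables is an explanation. Every other explanation has $y=0$ and consists of $k$ variables naming the vertices of a $k$-clique. Conversely, every $k$-clique gives such an explanation. ∎

### Proposition 3

We use the partitioned form of MAX COVERAGE, in which one set is chosen from each of $k$ nonempty families $\mathcal A_1,\dots,\mathcal A_k$. The ordinary form reduces to it by taking $k$ copies of the family. For the converse, add to all sets of $\mathcal A_i$ the same $d+1$ new elements, private to $i$, and add $k(d+1)$ to $t$. Both reductions preserve $k$ and the exponent.

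**From explanations to coverage.** We reduce the question whether $\mathrm{opt}\le s$, where we may assume that $s\le n$ and that candidates exist. The complement of MINIMUM-SIZE is the case $s=|c|-1$, once $c$ has been checked to be an explanation.

For an arbitrary tuple $(\ell_1,\dots,\ell_k)$ of candidates, consider the following events.

- For $u\in X_n$ and $j\in[k]$: "$u\in P_{\ell_j}$, and $u\notin P_{\ell_i}$ for all $i<j$".
- For $u\in X_n$ and $i\ne j$, in $n+1$ copies: "$u\in P_{\ell_i}$ and $u\in Q_{\ell_j}$".
- For each tree $T$ and $i<j$, in $n+1$ copies: "$\ell_i$ is in $T$ and $\ell_j$ is in $T$".

If the tuple is a selection $\tau$, exactly $|P(\tau)|$ events occur. Otherwise more than $n$ occur.

Let $E$ be the set of events, with copies counted separately. Each event is a conjunction of conditions on single positions of the tuple. For every candidate $\ell$, put into $\mathcal A_i$ the set of events having a condition on position $i$ that $\ell$ violates. A tuple then covers exactly the events that do not occur. Hence $|E|-s$ elements can be covered if and only if $\mathrm{opt}\le s$.

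There are at most $kN$ sets and $(nk)^{O(1)}$ elements. After removing duplicate clauses from $\Sigma$, one traversal of the forest constructs them in time $N(nk)^{O(1)}$. So the exponent of MINIMUM-SIZE is at most that of MAX COVERAGE.

**From coverage to small unions.** Assume $1\le t\le d$, the other cases being trivial. Put $U=E\times[k]$. For $a\in\mathcal A_i$, define
$$S_i(a)=\{(e,i):e\notin a\}\ \cup\ \{(e,j):e\in a,\ j>i\}.$$
The pair $(e,j)$ lies outside $\bigcup_iS_i(a_i)$ exactly when $j$ is the first index with $e\in a_j$. Therefore
$$\Big|\bigcup_iS_i(a_i)\Big|=kd-\Big|\bigcup_ia_i\Big|.$$

Choose any $Z\subseteq U$ of size $kd-t+1$, and let $\mathcal S_i=\{S_i(a):a\in\mathcal A_i\}\cup\{Z\}$. A choice of one set from each $\mathcal S_i$ that uses $Z$ has a union of size at least $|Z|$, with equality when $Z$ is chosen throughout. If $t^*$ is the maximum coverage, the least size of a union is thus
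$$\mu=kd-\max(t^*,\,t-1).$$

**From small unions to monotone trees.** Fix an integer $h\ge1$. Let $W=kd+1$, and let $p$ be the least integer above $h$ with $\binom ph\ge L+1$. Then $p=O(L^{1/h})$. For each $i$, choose a surjection $\sigma_i$ from the $h$-element subsets of $[p]$ onto $\mathcal S_i$.

The variables are the elements of $U$ and, for each $i\in[k]$, $p$ private blocks of $W$ variables. A block is *off* if one of its variables is 0. Let $H$ be the set of off blocks among those private to $i$. The tree $T_i$ outputs:

- 1, if $|H|<h$;
- the conjunction of the variables of $\sigma_i(H)$, if $|H|=h$;
- 0, if $|H|>h$.

This function is monotone. Indeed, raising a variable in an accepted instance either leaves $H$ unchanged or makes $|H|<h$, and in both cases the instance remains accepted.

The tree scans its blocks in order. It leaves a block at its first 0, and rejects at the $(h+1)$-th off block. A scanning node is determined by the variable tested and the positions of at most $h$ earlier zeros. The scan is followed by at most $(pW)^h$ conjunctions, each with fewer than $W$ tests. Hence $|T_i|=O((pW)^{h+1})$.

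Add $k-1$ constant-0 trees, and take $\Sigma=1$ and $x=0$. Since $p>h$, we have $F(x)=0$, and an explanation must make all of $T_1,\dots,T_k$ accept. Put $\Lambda=k(p-h)W$.

An explanation that leaves fewer than $h$ blocks off for some tree has size at least $\Lambda+W>\Lambda+\mu$. Any other explanation leaves sets $H_i$ of exactly $h$ blocks off. It contains the $\Lambda$ variables of the remaining blocks together with $\bigcup_i\sigma_i(H_i)$. Conversely, these variables form an explanation for every choice of the $H_i$. Thus $\mathrm{opt}=\Lambda+\mu$.

Choose the $H_i$ with $\sigma_i(H_i)=Z$, and let $c$ be the corresponding explanation, of size $\Lambda+kd-t+1$. An explanation contained in $c$ must have the same off blocks, so it equals $c$. Hence $c$ is subset-minimal. It fails to have minimum size exactly when $t^*\ge t$.

**Consequences.** With $h=1$, the construction takes polynomial time, which completes the equivalence in item 1. For $t=d$, it is a reduction from SET COVER with $|c|\le\mathrm{opt}+1$, which proves item 2.

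For fixed $k$ and $h$, we have $N\le L^{1+1/h}d^{O(1)}$ and $n\le L^{1/h}d^{O(1)}$, up to constant factors. An algorithm with time $N^an^b$ on these instances solves MAX COVERAGE in time $L^{a+O(1/h)}d^{O(1)}$, where the constant in $O(1/h)$ depends only on $a$ and $b$. Letting $h$ grow proves item 3.

For membership in W[SAT], take an ordinary instance with $k\le L$ and introduce one variable per set. Each element gives the disjunction of the variables of the sets containing it. Threshold functions have formulae of polynomial size, constructible in polynomial time. So one formula can state that at least $t$ of these disjunctions hold, and it has a model of weight $k$ exactly on positive instances. ∎

### Proposition 4

The following lemma is also used for Proposition 7. A *test at scale* $s\ge1$ is a random subset of $X_n$ containing each variable independently with probability $1/(2s)$. A *batch* is a sequence of $t$ independent tests. Given a threshold $\theta$, the batch *accepts* a set $S$ if at least $\theta t$ of its tests are disjoint from $S$.

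**Lemma 1.** *Let $0<\beta\le1/4$. One can choose $\theta$ so that each set of size at most $s$ is rejected, and each set of size above $(1+\beta)s$ is accepted, with probability at most $\exp(-\beta^2t/50)$.*

*Proof.* Put $\pi=(1-\frac1{2s})^s$, which is at least $1/2$ by Bernoulli's inequality. A test misses a set of the first kind with probability at least $\pi$. It misses a set of the second kind with probability at most
$$\pi e^{-\beta/2}\le\pi-\tfrac12\Big(\frac\beta2-\frac{\beta^2}8\Big)\le\pi-0.23\beta.$$
Choose a rational $\theta\in[\pi-0.13\beta,\ \pi-0.1\beta]$. An error requires the observed frequency to deviate from its mean by at least $\beta/10$ in a given direction. By Hoeffding's inequality [11], this has probability at most $\exp(-2t(\beta/10)^2)$. ∎

For the reduction, assume $s\ge1$. Put $\beta=\varepsilon/4$, and draw a batch at scale $s$ with $t=\lceil50(k+1)\beta^{-2}\ln N\rceil$. There are at most $N^k$ selections. With probability at least $1-1/N$, the batch makes no error on any $P(\tau)$. It therefore suffices to decide whether it accepts some $P(\tau)$.

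Divide the tests into $q=O(k/\varepsilon^2)$ groups of at most $\lceil\log N\rceil$ tests. For each set of $k$ trees, build a $(k+q)$-partite graph whose first $k$ parts are their candidates. The part for group $j$ consists of the triples $(J,w,w')$, where $J$ is a subset of the group and $0\le w\le w'=w+|J|\le t$. In the first group we require $w=0$, and in the last $w'\ge\theta t$.

Vertices in different parts are adjacent, with three exceptions:

- two incompatible leaves;
- a leaf $\ell$ and a triple containing a test that meets $P_\ell$;
- triples of consecutive groups where the $w'$ of the first differs from the $w$ of the second.

A $(k+q)$-clique describes a selection together with at least $\theta t$ tests missing $P(\tau)$, and conversely. Each graph has size polynomial in $N$ and $t$. Their disjoint union is the required instance.

For hardness, the construction for Proposition 2 has $\mathrm{opt}=k$ if the graph has a $k$-clique, and $\mathrm{opt}=kv+1>2k$ otherwise. ∎

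### A construction common to Propositions 5–7

Fix $1\le g\le k/3$ and put $M=N^g$. All sets $P_\ell$ and $Q_\ell$ are computed once, in time $O(N^2)$.

A *frame* consists of disjoint sets of trees $G_0,G_1,G_2,G_3$, of sizes $k-3g,g,g,g$, and a compatible set $\tau_0$ with one candidate from each tree of $G_0$. There are $O(N^{k-3g})$ frames. Write $P_0=P(\tau_0)$.

The graph of a frame has three parts. A vertex of part $i$ is a set $\tau_i$ with one candidate from each tree of $G_i$, such that $\tau_0\cup\tau_i$ is compatible. Its *label* is $P(\tau_i)\setminus P_0$. Vertices of different parts are adjacent when their union is compatible.

Since compatibility is a condition on pairs, triangles are exactly the selections that extend $\tau_0$ on these trees. A triangle with labels $A,B,C$, in parts $1,2,3$ respectively, has cost
$$|P(\tau)|=|P_0|+|A\cup B\cup C|.$$

For $Y\subseteq X_n$, define its weight by
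$$w_Y=|P_0|+|B\cup C|+|(A\cap Y)\setminus B|+|(A\setminus Y)\setminus C|.$$
Apart from the constant $|P_0|$, this is a sum of three edge weights in $\{0,\dots,n\}$. An element of $A\cup B\cup C$ is counted twice if it belongs to one of the two sets on the right below, and once otherwise:
$$w_Y-|P(\tau)|=\big|((A\cap C)\setminus B)\cap Y\big|+\big|((A\cap B)\setminus C)\setminus Y\big|.\tag{1}$$
In particular, $w_Y\ge|P(\tau)|\ge\mathrm{opt}$ for every triangle and every $Y$.

Each part has at most $M$ vertices, and $n\le M$. Adjacencies and edge weights are determined by sizes of intersections. For a given $Y$, they are therefore obtained from a constant number of products of incidence matrices, in time $M^{\omega+o(1)}$.

For the analysis, fix a selection $\tau^*$ of cost $\mathrm{opt}$. A *random split* is a uniformly random partition of its leaves into groups $0,1,2,3$ of sizes $k-3g,g,g,g$. Every split makes $\tau^*$ a triangle in some frame. The algorithms examine all frames.

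### Proposition 5

Put $g=\lfloor k/(30D)\rfloor$. For an attribute $\alpha$, let $X_\alpha$ be the set of its conditions. Call $P_\ell\cap X_\alpha$ the *trace* of $\ell$ on $\alpha$.

**The traces of the leaves of $\tau^*$ on $\alpha$ are totally ordered by inclusion.** By Proposition 1, flipping $P(\tau^*)$ gives a model of $\Sigma(F)$, and so does flipping any of its subsets $P_\ell$ with $\ell\in\tau^*$.

If $\alpha$ is numerical, $P(\tau^*)\cap X_\alpha$ consists of consecutive thresholds, starting next to the value of $x$ and proceeding in one direction. Each trace is an initial segment of this sequence. If $\alpha$ is categorical, $P(\tau^*)\cap X_\alpha$ has at most two elements. When it has two, one of them is true in $x$, and the other cannot be flipped without it. The Boolean case is immediate.

**Few attributes contribute to (1).** Each clause of $\Sigma(F)$ concerns a single attribute, so $P_\ell$ only involves attributes tested on the path to $\ell$. Hence $P(\tau^*)$ involves at most $kD\log N$ attributes.

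For each of them, order the $k$ leaves by decreasing trace, breaking ties in a fixed way. Call the attribute *critical* for a split if neither of its first two leaves is in group 0. For a random split, this has probability
$$\frac{3g(3g-1)}{k(k-1)}\le\frac{9g^2}{k^2}.$$
The expected number of critical attributes is at most $9g^2D(\log N)/k\le0.3g\log N$. So some split has at most $z=\lfloor0.3g\log N\rfloor$ of them. Fix this split.

If $\alpha$ is not critical, all traces except possibly the first are contained in $P_0$. At most one of $A,B,C$ then meets $X_\alpha$, so $\alpha$ contributes nothing to (1).

If $\alpha$ is critical, the sets $B\cap X_\alpha$ and $C\cap X_\alpha$ are comparable. When the first contains the second, the contribution vanishes provided that $X_\alpha\subseteq Y$. Otherwise it vanishes provided that $X_\alpha\cap Y=\emptyset$. Thus at most $z$ correct binary choices ensure that $\tau^*$ has weight $\mathrm{opt}$.

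**The algorithm.** We use the universal sets of [16]. For a ground set of size at most $n$, they provide a family of $2^zz^{O(\log z)}\log n$ subsets whose intersections with any set of at most $z$ elements include all subsets of that set. The family is constructible in time $2^zz^{O(\log z)}n\log n$.

Apply this to the set of attributes, and turn each member into the union $Y$ of the corresponding sets $X_\alpha$. This gives $N^{0.3g+o(1)}$ sets $Y$. For every frame and every such $Y$, find a triangle of minimum weight, and keep the lightest overall. Its weight is $\mathrm{opt}$, so its cost is $\mathrm{opt}$ as well.

To find a lightest triangle, represent an edge of weight $w$ by the monomial $\xi^w$ and a missing edge by 0. Multiply two of the three matrices. The lowest degree in each entry is the weight of a lightest two-edge path. Add the weight of the third edge, take the minimum, and recover the middle vertex by a scan. With fast polynomial arithmetic this takes time $nM^{\omega+o(1)}$.

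The total time is $nN^{k-3g+0.3g+\omega g+o(1)}$, which is $O(nN^{k-0.3g})$ since $\omega<2.4$. ∎

### Proposition 6

Take $Y=X_n$. By (1), the excess weight of a triangle is $|(A\cap C)\setminus B|$.

Consider a variable belonging to $P_\ell$ for exactly $j\ge1$ leaves of $\tau^*$. It contributes to the excess exactly when these leaves all lie in groups 1 and 3 and meet both. Let $b_j$ be the number of $j$-element subsets of the union of two disjoint $g$-element sets that meet both. For a random split, the variable contributes with probability $q_j=b_j/\binom kj$. We have
$$q_1=0,\qquad q_2=\frac{2g^2}{k(k-1)},\qquad q_j=0\quad(j>2g).$$

Let $2\le j<2g$. A subset counted by $b_{j+1}$ contains at least $j$ subsets counted by $b_j$, because at most one of its elements is alone in its group. Each subset counted by $b_j$ has $2g-j$ extensions. Hence $j\,b_{j+1}\le(2g-j)b_j$. As $k\ge3g$,
$$\frac{q_{j+1}}{q_j}\le\frac{j+1}{j}\cdot\frac{2g-j}{k-j}\le\frac32\cdot\frac23=1.$$
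So $q_j\le q_2$ for all $j$. By linearity of expectation, some frame contains a triangle of weight at most $(1+q_2)\,\mathrm{opt}$.

Round each nonzero edge weight up to a power of $1+\eta/2$. In each frame, and for each of the $O(\log^3N)$ combinations of rounded weights, search for a triangle with these weights by Boolean matrix multiplication. Return the triangle of least rounded weight, including the term $|P_0|$, over all frames. Its cost is at most
$$(1+\eta/2)(1+q_2)\,\mathrm{opt}\le(1+q_2+\eta)\,\mathrm{opt}.$$
The time is $N^{k-3g}M^{\omega+o(1)}=N^{k-(3-\omega)g+o(1)}$. ∎

### Proposition 7

Take $g=1$, $\beta=\varepsilon/4$, $\gamma=\beta^2/100$ and $b=\lceil N^{\gamma/4}\rceil$. Inputs below a constant size are solved by enumeration.

**The algorithm.** In every frame, first search for a triangle whose labels are all empty. Then run the following steps for every power $s$ of $1+\beta$ between 1 and $(1+\beta)n$.

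1. Draw a *short batch* of $\lfloor\frac12\log N\rfloor$ tests at scale $s$, and a *long batch* of $\lceil200\beta^{-2}\ln N\rceil$ tests at scale $(1+\beta)s$, with thresholds as in Lemma 1. Record which tests meet each label. Either batch can now be evaluated on the union of three labels in time $O(\log N)$.
2. Within each part, group the vertices by their outcomes on the short batch, and cut the groups into blocks of size at most $b$. Each part has at most $N/b+\sqrt N=O(N/b)$ blocks. The verdict of the short batch is constant on each triple of blocks.
3. For each accepted triple of blocks, test by matrix multiplication whether it contains a triangle. If so, *inspect* it by going through its at most $b^3$ triples of vertices. End the run at the first triangle accepted by the long batch.

Interrupt any run after $N^{3-\gamma/8}$ steps. Compute the true cost of each triangle returned, and output the cheapest explanation found.

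There are $O(N^{k-3})$ frames, each built in time $N^{\omega+o(1)}$, and $O(\log N)$ runs per frame. The total time is therefore $O(N^{k-\gamma/10})=O(N^{k-\varepsilon^2/16000})$.

**Correctness.** Consider a frame containing $\tau^*$, and put $r=\mathrm{opt}-|P_0|$. If $r=0$, the first search succeeds. Otherwise consider a run with $r\le s\le(1+\beta)r$. By Lemma 1, the following events hold with the stated probabilities.

- The short batch accepts the triangle $\tau^*$, with probability $1-O(N^{-\gamma})$.
- The long batch makes no error on any triple of vertices, with probability at least $1-1/N$.
- The short batch accepts only $O(N^{3-\gamma})$ triples whose union has size above $(1+\beta)s$, with probability at least $0.9$ by Markov's inequality.

For large $N$, all three hold with probability at least $2/3$. Assume that they do.

If an inspection does not end the run, it contains a triangle rejected by the long batch. The union of the labels of this triangle has size above $(1+\beta)s$, although the short batch accepts it. Different inspections give different triangles. Hence there are $O(N^{3-\gamma})$ inspections, of total cost
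$$N^{3-\gamma+o(1)}b^3=N^{3-\gamma/4+o(1)}.$$
The triangle tests cost $(N/b)^3b^\omega N^{o(1)}\le N^{3-0.15\gamma+o(1)}$, and steps 1 and 2 cost $N^{2+o(1)}$. The run is therefore not interrupted.

It returns a triangle at the latest when it inspects the blocks of $\tau^*$. This triangle is accepted by the long batch, so the union of its labels has size at most
$$(1+\beta)^2s\le(1+\beta)^3r\le(1+\varepsilon)r.$$
Its cost is at most $|P_0|+(1+\varepsilon)r\le(1+\varepsilon)\,\mathrm{opt}$. ∎
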